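# Assortment Optimization under Markov Chain Choice with Limited Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Markov chain choice models in which customers tolerate only a limited number of transitions. Assortment optimization is easy when patience is unlimited, and Nip, Wang and Wang showed that it is NP-hard in their single transition model with recommendations. We ask what happens for an arbitrary patience distribution.

For the model with recommendations we give a complete classification, assuming P ≠ NP. The problem is solvable in polynomial time exactly when patience is geometric. It has a constant-factor approximation exactly when patience is bounded or its tail is geometric up to constant factors. Without recommendations, the polynomial cases are exactly the zero-inflated geometric distributions, which we solve by submodular minimization. When customers make at most $k$ transitions, a random assortment earns $\Omega(1/k)$ of the optimum. Under standard complexity assumptions, this is best possible up to a constant factor with recommendations, and up to a factor $O(\log^3 k)$ without them.

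## 1. Introduction

A retailer who drops a product hopes that its customers will move to a more profitable one. Whether this pays off depends on where customers look next, and on how long they keep looking.

The Markov chain choice model of Blanchet et al. (2016) describes where they look. A customer walks among products until she finds an available one or leaves, and the best assortment can be computed in polynomial time. Nip et al. (2017) objected that real customers tire of unavailable products, and that online sellers steer transitions through recommendations. Their model, called MCST, allows one transition into a set chosen by the seller, and its assortment problem is NP-hard. They asked for further tractable cases.

The two models are endpoints of a family in which a customer tolerates at least $t$ transitions with probability $G(t)$. We write $\mathrm{MC}(G)$ for the assortment problem with exogenous transitions, and $\mathrm{MCR}(G)$ for the problem with recommendations. We determine how much of the tractability of the Markov chain model survives in this family.

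1. We find all polynomial cases. They are $G(t)=q^t$ for $\mathrm{MCR}(G)$, and $G(t)=\gamma q^t$ (for $t\ge1$, with $\gamma\le 1$) for $\mathrm{MC}(G)$. For every other $G$, there is no polynomial-time approximation scheme unless P = NP.
2. We find all cases of $\mathrm{MCR}(G)$ with a constant-factor approximation. They are bounded patience and $G(t)=\Theta(q^t)$.
3. For patience at most $k$, the best approximation ratio is $\Theta(1/k)$ for $\mathrm{MCR}(G)$, assuming the Unique Games Conjecture. For $\mathrm{MC}(G)$ it lies between $\Omega(1/k)$ and $O(\log^3k/k)$, assuming NP ⊄ BPP.
4. For $\mathrm{MC}(G)$ we rule out constant factors for two broad families, which include Poisson and power-law patience. Here the classification is incomplete. For example, negative binomial patience remains open.

The third result says that, once patience is bounded, Markov structure is worth almost nothing in the worst case, since $\Omega(1/k)$ is achievable for arbitrary preference lists of length $k+1$.

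Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the exact algorithms, Section 5 treats all other distributions, and Section 6 concludes. Proofs are in the Appendix.

## 2. Related Work

Blanchet et al. (2016) solve the Markov chain assortment problem by optimal stopping, and Feldman and Topaloglu (2017) give a linear program. Goutam et al. (2019) change the purchase rule to capture choice overload. In these models, behavior does not depend on the number of transitions already made. Cao et al. (2023) solve the assortment problem for a mixture of independent demand and a multinomial logit model. Our Theorem 2 extends this tractability result from logit to Markov chain choice.

The closest work is Nip et al. (2017). Besides NP-hardness, they give algorithms for homogeneous and tree-like transitions, a tight analysis of revenue-ordered assortments, and an integer program. The journal version (Nip et al. 2021) adds approximation algorithms for special cases. Both papers concern one transition.

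For general preference lists, Aouad et al. (2018) prove strong inapproximability, and Feldman et al. (2019) study lists of bounded length. We take two ideas from this literature: random assortments for short lists, and the encoding of independent set through widely spread revenues. Reductions for lists do not transfer directly, because a Markov chain forgets which list a customer is following. Our main task is to recover that information from elapsed time or from recommendations. One reduction uses the theorem of Raghavendra (2008) with a pairwise independent distribution, in the spirit of Austrin and Mossel (2009).

## 3. Model

There are products $\mathcal N=\{1,\dots,n\}$ with revenues $r_j\ge0$ and arrival probabilities $\lambda_j$. The no-purchase option is $0$. Transition weights $v_{ji}\ge0$ satisfy $\sum_{i\in\mathcal N\cup\{0\}}v_{ji}=1$ and $v_{j0}>0$. Each customer has an independent, unobserved patience $K\in\{0,1,\dots,\infty\}$, and $G(t)=\Pr(K\ge t)$.

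The seller offers $S\subseteq\mathcal N$. A customer who is at $j$ after $t$ transitions buys $j$ if $j\in S$. Otherwise she leaves if $K=t$, and makes another transition if $K>t$.

- In $\mathrm{MC}(G)$, she moves to $i$ with probability $p_t(j,i)=v_{ji}$.
- In $\mathrm{MCR}(G)$, the seller chooses $R=R_{j,t}\subseteq\mathcal N$. She moves to $i\in R\cup\{0\}$ with probability $p_t(j,i)=v_{ji}/(v_{j0}+\sum_{l\in R}v_{jl})$.

The seller maximizes
$$
\sum_{t\ge0}G(t)\sum_{j_0,\dots,j_{t-1}\in\mathcal N\setminus S,\ j_t\in S}\lambda_{j_0}\,p_0(j_0,j_1)\cdots p_{t-1}(j_{t-1},j_t)\,r_{j_t}. \tag{1}
$$
A recommended product may be unavailable, in which case it acts as an intermediate page. This is useless when $K=1$, so $\mathrm{MCR}(G)$ is then the MCST problem. When $K=\infty$, $\mathrm{MC}(G)$ is the problem of Blanchet et al.

The function $G$ is fixed. Our algorithms assume that the finitely many parameters of $G$ they use are rational. The hardness results need no such assumption. When $G(t)>0$, we call $\rho_t=G(t+1)/G(t)$ the continuation probability.

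## 4. Memoryless Case

Call $G$ *geometric* if $G(t)=q^t$ for some $q\in[0,1]$. Elapsed time then carries no information, and the usual optimal stopping approach extends to recommendations.

**Theorem 1.** *If $G$ is geometric, then $\mathrm{MCR}(G)$ is solvable in polynomial time.*

Call $G$ *zero-inflated geometric* if $G(t)=\gamma q^t$ for all $t\ge1$, where $\gamma,q\in[0,1]$. A fraction $1-\gamma$ of the customers never substitute. The seller would like to offer every product to them while withholding some from the others, so optimal stopping no longer suffices.

For $S\subseteq\mathcal N$, let $V(S)$ be the unique solution of
$$
V_j=r_j+\mathbf 1[j\notin S]\Big(q\sum_{i\in\mathcal N}v_{ji}V_i-r_j\Big)^+,\qquad j\in\mathcal N. \tag{2}
$$
It is the best revenue from a geometric customer at $j$ when the products of $S$ must be offered and the others are optional.

**Lemma 1.** *Each $V_j$ is a nonincreasing supermodular function of $S$.*

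This gives the following algorithm.

> **Algorithm 1.** Using submodular minimization, find a maximizer $S$ of
> $$F(S)=(1-\gamma)\sum_{j\in S}\lambda_jr_j+\gamma\sum_j\lambda_jV_j(S).$$
> Return $S^+=\{j:V_j(S)=r_j\}$.

**Theorem 2.** *If $G$ is zero-inflated geometric, then Algorithm 1 solves $\mathrm{MC}(G)$ in polynomial time.*

The proof allows any nonnegative coefficients in the first sum of $F$. It therefore covers every mixture of independent demand and a Markov chain model.

## 5. General Case

The cases of Section 4 are the only tractable ones.

**Theorem 3.** *If $G$ is not geometric, then for some $\delta>0$ it is NP-hard to approximate $\mathrm{MCR}(G)$ within ratio $1-\delta$. The same holds for $\mathrm{MC}(G)$ if $G$ is not zero-inflated geometric.*

### 5.1. Bounded Patience

With bounded patience, the following bounds depend only on the largest possible number of transitions.

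**Theorem 4.** *Suppose that $G(k)>0=G(k+1)$, where $k\ge1$.*

*(a) Both problems have a randomized $1/(e(k+1))$-approximation and a deterministic $2/(9k)$-approximation, in time polynomial in $k$ and the input size.*

*(b) Assume the Unique Games Conjecture. For $k\ge4$, it is NP-hard to approximate $\mathrm{MCR}(G)$ within any constant ratio above $1/\lfloor k/4\rfloor$.*

*(c) There is an absolute constant $C$ such that, for all large $k$, $\mathrm{MC}(G)$ has no polynomial-time $(C\log^3k/k)$-approximation unless NP ⊆ BPP.*

A proof of the Unique Games Conjecture has been announced (OpenAI 2026). Only part (b) uses the conjecture.

In part (c), a customer's elapsed time encodes which neighborhood of a graph she is inspecting. The deadline checks this code only once, at the purchase. We use a system of counters to make all routes that change the code along the way negligible. We then show that an assortment gains only a logarithmic factor by exploiting the codes and counters.

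### 5.2. Unbounded Patience

Write $G=\Theta(q^t)$ if $c_1q^t\le G(t)\le c_2q^t$ for all $t$, with $c_1,c_2>0$.

**Theorem 5.** *If patience is bounded, or $G=\Theta(q^t)$ for some $q\in(0,1]$, then both problems have polynomial-time constant-factor approximations. For every other $G$, it is NP-hard to approximate $\mathrm{MCR}(G)$ within any constant factor.*

Much of this hardness persists without recommendations.

**Theorem 6.** *Suppose that $G$ is positive and that $\rho_t$ is monotone with limit $q$. It is NP-hard to approximate $\mathrm{MC}(G)$ within any constant factor in each of the following cases:*

*(a) $\rho_t$ is nondecreasing and $G\ne\Theta(q^t)$;*

*(b) $\rho_t$ is nonincreasing and $G(t)$ is not bounded by a polynomial times $q^t$.*

Part (a) includes power laws. With Theorem 5, it settles all distributions with decreasing failure rate. Part (b) includes the Poisson distribution, for which $q=0$.

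## 6. Conclusion

The tractability of Markov chain assortment optimization rests on memoryless patience. The only exception is a group of customers who never substitute, and this exception disappears when the seller controls recommendations. A cap of $k$ transitions makes the problem nearly as hard to approximate as the problem for arbitrary preference lists of that length.

Three questions remain. Does $\mathrm{MC}(G)$ have a constant-factor approximation for negative binomial patience? Can the logarithms in Theorem 4(c) be removed? Finally, our hard instances use widely spread revenues. How does the best ratio depend jointly on patience and on that spread?

## Appendix

**Proof of Theorem 1.** Consider the operator
$$
(\mathcal TV)_j=\max\Big\{r_j,\ \max_R\frac{q\sum_{i\in R}v_{ji}V_i}{v_{j0}+\sum_{i\in R}v_{ji}}\Big\}.
$$
It is monotone, and it is a contraction because every $v_{j0}>0$. Its fixed point $V^*$ bounds the revenue from each starting product under every policy. This bound is attained by offering $\{j:V_j^*=r_j\}$ and recommending the maximizing sets.

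The vector $V^*$ is the least solution of $V\ge\mathcal TV$. That system is equivalent to
$$
V_j\ge r_j,\qquad v_{j0}V_j\ge\sum_iv_{ji}(qV_i-V_j)^+ .
$$
Minimizing $\sum_jV_j$ subject to these constraints is a linear program with $O(n^2)$ variables. Each maximizing set solves a logit assortment problem, which is polynomial (Talluri and van Ryzin 2004). □

**Proof of Lemma 1.** Let $\mathcal F$ be the class of nonincreasing supermodular functions. It contains the constants and is closed under nonnegative combinations and limits.

If $f\in\mathcal F$, then $f^+\in\mathcal F$. Indeed, the pair $(f(A\cap B),f(A\cup B))$ weakly majorizes $(f(A),f(B))$, and $x\mapsto x^+$ is convex and nondecreasing.

If $f\in\mathcal F$ is nonnegative, then $\mathbf 1[j\notin S]f(S)\in\mathcal F$. Monotonicity is clear. The supermodular inequality for $A,B$ is trivial if $j$ lies in both sets, and is inherited if $j$ lies in neither. If $j\in A\setminus B$, it reads $f(A\cap B)\ge f(B)$.

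The right side of (2) is a contraction. Its iterates from $V=r$ stay in $\mathcal F$ by these closure properties, and hence so does their limit. □

**Proof of Theorem 2.** Let $U_j(S)$ be the revenue under $S$ from a geometric customer at $j$. Thus $U_j=r_j$ on $S$, and $U_j=q\sum_iv_{ji}U_i$ off $S$. The objective (1) equals
$$
\mathbf R(S)=(1-\gamma)\sum_{j\in S}\lambda_jr_j+\gamma\sum_j\lambda_jU_j(S).
$$
Monotonicity of (2) gives $U(S)\le V(S)$. Also $S^+\supseteq S$ and $V(S)=U(S^+)$. Hence $\mathbf R(S)\le F(S)\le\mathbf R(S^+)$ for every $S$, and the output is optimal.

We can compute $V(S)$ by minimizing $\sum_j V_j$ subject to $V\ge r$ and $V_j\ge q\sum_iv_{ji}V_i$ for $j\notin S$. By Lemma 1, $-F$ is submodular, so it can be minimized in polynomial time (Grötschel et al. 1981). □

### Tools for the hardness proofs

In the reductions, $n$ is the number of vertices of a graph and $\alpha$ is its independence number. Maximum degree $\Delta$ implies $\alpha\ge n/(\Delta+1)$. We use the following known results.

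- **(F1)** For some $\delta>0$, estimating $\alpha$ within $\pm\delta n$ is NP-hard for maximum degree 3 (Berman and Karpinski 1999).
- **(F2)** For some $\delta>0$ and all large $\Delta$, estimating $\alpha$ within a factor $\Delta^\delta$ is NP-hard for maximum degree $\Delta$ (Alon et al. 1995).
- **(F3)** For some $\delta>0$ and all large $\Delta$, no polynomial-time algorithm estimates $\alpha$ within a factor $\delta\Delta/\log^2\Delta$ for maximum degree $\Delta$, unless NP ⊆ BPP (Bhangale and Khot 2022).
- **(F4)** Fix a Boolean constraint problem whose payoff function takes values in $[0,1]$. Its basic semidefinite relaxation chooses a distribution on local assignments for each constraint, with first and second moments given by one positive semidefinite matrix. Suppose some instance has relaxation value at least $c$ and optimum at most $s$. Then, under the Unique Games Conjecture, distinguishing optimum at least $c-\epsilon$ from optimum at most $s+\epsilon$ is NP-hard for every $\epsilon>0$ (Raghavendra 2008).
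- **(F5)** If $A$ is the adjacency matrix and $z\ge0$, then $z^\top Az+\sum_iz_i^2\ge(\sum_iz_i)^2/\alpha$ (Motzkin and Straus 1965). Parallel edges only increase the left side.

A *network* is an acyclic directed graph whose nodes are *items* and *pages*. It has the following data.

- Each arc has a positive weight and a positive integer length. Each item has a positive *stop weight*. All of these equal 1 unless specified.
- There is a list of *entries*. Each consists of a node, a positive weight and a nonnegative integer delay.
- Some pages are *switches*. Arcs leaving a switch have length and weight 1. They lead to distinct pages with no other incoming arc or entry.

A policy chooses one arc at each switch, as a function of elapsed time. Given a set $S$ of items and a policy, a *route* is a path that starts at an entry, obeys the policy, and ends at its first node in $S$. Its length includes the delay. Its value is $G(\text{length})$ times the product of its entry, arc and stop weights. Let $\mathrm{val}(S)$ be the total value of all routes under the best policy, and let $\mathrm{val}^*=\max_S\mathrm{val}(S)$.

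**Lemma 2.** *Given $\epsilon>0$ and a network with rational weights and unary lengths, one can construct in polynomial time an instance and a number $Z>0$ such that the optimum of $\mathrm{MCR}(G)$ lies within a factor $1\pm\epsilon$ of $Z\,\mathrm{val}^*$. If there are no switches, the optimum of $\mathrm{MC}(G)$ equals $Z\,\mathrm{val}^*$.*

**Proof.** Insert pages so that all lengths are 1 and all delays are 0. Merge parallel arcs, and entries at the same node, by adding weights. Let $h(j)$ be the largest number of non-switch arcs on a path ending at $j$. Then $h$ is constant along switch arcs and increases along all others.

Make every node a product, and fix a small $\theta>0$. An entry of weight $w$ at $j$ gives $\lambda_j=Zw\theta^{h(j)}$, where $Z$ normalizes. An item $j$ with stop weight $\sigma$ has revenue $\sigma\theta^{-h(j)}$. Pages have revenue 0, so they need not be offered. A non-switch arc $j\to i$ of weight $w$ gives $v_{ji}=w\theta^{h(i)-h(j)}$. A switch with $m$ arcs gives each of them $v_{ji}=(1-\theta)/m$. All remaining mass goes to $v_{j0}$.

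The powers of $\theta$ cancel along every route, which proves the statement for $\mathrm{MC}(G)$.

Let $w_{\rm tot}$ be the total arc weight. At a non-switch node, recommending everything gives the probabilities $v_{ji}$, and no recommendation gives more than $v_{ji}/(1-\theta w_{\rm tot})$. At a switch, recommending one arc sends the customer along it with probability $1-O(\theta w_{\rm tot})$. Any other recommendation gives a subprobability distribution on the arcs. Since (1) is multilinear in these distributions with nonnegative coefficients, they cannot beat the best deterministic policy. It now suffices to make $\theta w_{\rm tot}$ times the number of nodes much smaller than $\epsilon$. □

In all networks below, paths have bounded length, and weights involve only finitely many real constants. Rational approximation of these constants changes values by a factor arbitrarily close to 1. The best revenue of a given assortment can be evaluated to the same accuracy by backward induction. An approximation algorithm therefore yields an estimate of $\mathrm{val}^*$ with essentially the same ratio.

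**Proof of Theorem 3.** Take a graph of maximum degree 3, and let $x$ be the indicator vector of $S$. Recall that $\alpha$ is the maximum of
$$
P(x)=\sum_ux_u-\sum_{uu'\in E}x_ux_{u'} .
$$
Orient the edges by a proper 4-coloring, so that directed paths have bounded length. Our networks contain a sink item, which may be assumed to lie in $S$.

Suppose first that $G$ is not zero-inflated geometric, so that $G(1)>0$. An item $u$ of *type* $a$ has an entry of delay $a$ and weight $1/G(a)$. It also has an arc to the sink of weight $(1-\epsilon\theta_u)/\rho_a$. Routes from this entry that stop at $u$ or go directly to the sink contribute $1-\epsilon\theta_u+\epsilon\theta_ux_u$.

An arc of length $\ell$ and weight $\epsilon\kappa$, from $u$ of type $a$ to $u'$ of type $b$, adds
$$
\epsilon\kappa\,\frac{G(a+\ell)}{G(a)}\,(1-x_u)\Big(x_{u'}+(1-x_{u'})\frac{\rho_{a+\ell}}{\rho_b}\Big)+O(\epsilon^2).
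$$
The coefficient of $x_ux_{u'}$ has the sign of $\rho_{a+\ell}-\rho_b$. When it is nonzero, we choose $\kappa$ to make it $\pm\epsilon$. The parameters $\theta_u$ then set the linear coefficients as we wish. There are two cases.

*Case 1: $\rho_{a+1}<\rho_a$ for some $a$.* Give every vertex type $a$, and every oriented edge an arc of length 1. This realizes $\epsilon P$.

*Case 2: otherwise.* Then $G$ is positive and $\rho$ is nondecreasing. Since $G$ is not zero-inflated geometric, $\rho_a<\rho_{a+1}$ for some $a\ge1$. Give the vertices type 0. For each oriented edge $e=(u,u')$, add an item of type $a+1$, an arc $u\to e$ of length $a$, and an arc $e\to u'$ of length 1. The first arc has negative sign. The second has positive sign because $\rho_{a+2}>\rho_0$. We can thus realize $\epsilon$ times
$$
\sum_ux_u+\sum_{e=(u,u')}\big(x_e(x_{u'}-x_u)-x_{u'}\big).
$$
Maximizing over the $x_e$ gives $P$.

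In both cases $\mathrm{val}^*=c_0+\epsilon\alpha+O(\epsilon^2n)$, with a known $c_0=O(n)$. Fix $\epsilon$ small. Then (F1) and Lemma 2 give the claim for both problems.

It remains to treat $\mathrm{MCR}(G)$ when $G(t)=\gamma q^t$ with $0<\gamma<1$ and $q>0$. Choose $w$ with $1/q<w<1/(\gamma q)$. Each vertex is an item with an entry of delay 0 and weight $1/(1-w\gamma q)$, and an arc of weight $w$ to the sink. This entry contributes a constant plus $x_u$.

Each edge $uu'$ is a switch with an entry of delay 0 and weight $1/(G(2)(wq-1))$. Its two pages lead to $u$ and $u'$. This entry contributes a constant minus $x_ux_{u'}$. Thus $\mathrm{val}^*=c_0+\alpha$, and (F1) applies again. □

### A layered network

Say that $G$ has a *$(D,M)$-cliff* if there are integers $a\ge0$ and $u\ge1$ such that $b=a+u+D$ satisfies $G(b)>0$ and
$$
W^jG(b+ju)\le G(b)/M\quad\text{for all }j\ge1,\qquad\text{where }W=MG(a)/G(b). \tag{3}
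$$

A *test* on a finite set $\mathcal V$ is an explicitly given random list $\mathcal L$ of probability distributions on $\mathcal V$. Given a *pass test* and an *exit test*, define for $X\subseteq\mathcal V$
$$
h(X)=\mathbb E_{\rm pass}\min_{\mu\in\mathcal L}\mu(X),\qquad g(X)=\mathbb E_{\rm exit}\max_{\mu\in\mathcal L}\mu(X),
$$
and put
$$
\Phi=\max_{X_1,\dots,X_T}\sum_{t=1}^Tg(X_t)\prod_{s<t}(1-h(X_s)).
$$
Taking all $X_t$ equal gives the first bound below. The second follows from $\sum_th(X_t)\prod_{s<t}(1-h(X_s))\le1$.
$$
\Phi\ge Tg(X)(1-Th(X));\qquad g\le A+Bh\ \text{ with } A,B\ge 0\ \Longrightarrow\ \Phi\le AT+B. \tag{4}
$$

**Lemma 3.** *Fix $T$ and $\epsilon>0$. If $G$ has a $(4T-1,M)$-cliff for every $M>1$, then one can construct in polynomial time a network with $|\mathrm{val}^*-\Phi|\le\epsilon$.*

**Proof.** Fix a small $\eta$, then a large $M$, and take $a,u,b,W$ from (3).

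Layer $t$ has a hub page and items $(t,x)$ for $x\in\mathcal V$. For each list in each of the two tests, an arc leads from the hub to a separate switch. The *base weight* of this arc is the probability of the list. The switch has a page for each $\mu$ in the list, from which an arc of base weight $\mu(x)$ leads to $(t,x)$. Each item has an arc to the next hub, if there is one. All other base weights are 1.

Arc weights equal base weights, except on the *exit arcs*, which lead from a hub to a switch of the exit test. In layer $t$, these have an extra factor $W\eta^{-t}$ and length $b-a-4t+2>u$. Items in layer $t$ have stop weight $\eta^t$. The only entry is at the first hub, with delay $a$ and weight $1/(WG(b))$.

A route that takes one exit arc and stops in that layer has length $b$. Its value equals its base weight, the product of the base weights of its arcs. Under the best policy, these routes total $\sum_tg(X_t)\prod_{s<t}(1-h(X_s))$, where $X_t=\{x:(t,x)\in S\}$.

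For any other route, the ratio of value to base weight is at most:

- $G(a)/(WG(b))=1/M$, if it takes no exit arc;
- $\eta$, if it takes one exit arc and stops in a later layer;
- $\eta^{-T^2}W^jG(b+ju)/G(b)\le\eta^{-T^2}/M$, if it takes $j+1\ge2$ exit arcs.

Under any policy the total base weight of the routes is at most $2^T$, since mass doubles only at hubs. Hence these other routes contribute at most $\epsilon$. □

**Proof of Theorem 4(a).** Offer each product independently with probability $p=1/(k+1)$, and keep the recommendations of an optimal solution. A path contributing to the optimum in (1) ends at a product distinct from its at most $k$ earlier products. It therefore still contributes with probability at least $p(1-p)^k\ge1/(e(k+1))$.

The best recommendations for the sampled assortment do at least as well. They are found by backward induction on $t$, with one logit assortment problem for each pair $(j,t)$.

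For the deterministic bound, let $p\in(1/(3k),2/(3k)]$ be a power of $1/2$, and enumerate a pairwise independent sample space of polynomial size. Each path survives with probability at least $p(1-kp)\ge2/(9k)$. □

**Proof of Theorem 4(b).** Let $T=\lfloor k/4\rfloor$. The choice $a=0$, $b=k$ is a $(4T-1,M)$-cliff for every $M$.

Consider the following payoff on $2^m$ bits indexed by $\mathbb F_2^m$: the largest average over an affine hyperplane minus the smallest such average. Take the instance with $2^m$ variables and one constraint for each ordering of them.

For any assignment, Hoeffding's inequality for sampling without replacement and a union bound over fewer than $2^{m+1}$ hyperplanes bound its value by $\epsilon$, once $m$ is large. On the other hand, the values of a uniformly random affine function are unbiased and pairwise independent. So this local distribution is feasible for the relaxation at every constraint. It has payoff 1 with probability $1-2^{-m}\ge1-\epsilon$. By (F4), distinguishing optimum at least $1-2\epsilon$ from optimum at most $2\epsilon$ is NP-hard.

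An instance of this constraint problem defines a test: draw a constraint and list the uniform distributions on its hyperplanes. Use this as both the pass test and the exit test. The value of an assignment $X$ is then $g(X)-h(X)$.

In the first case, some $X$ has $g(X)\ge1-2\epsilon$ and $h(X)\le2\epsilon$, so (4) gives $\Phi\ge T(1-2\epsilon)(1-2T\epsilon)$. In the second case, $g\le2\epsilon+h$, so $\Phi\le1+2T\epsilon$. Apply Lemmas 2 and 3 and let $\epsilon\to0$. □

**Proof of Theorem 4(c).** Let $\Delta=\lfloor k/6\rfloor$ and take a graph of maximum degree $\Delta$. Take two copies and join each vertex to its twin by enough parallel edges to make the result $\Delta$-regular. This changes $\alpha$ by a factor of at most 2. Below, $n$ and $\alpha$ refer to this loopless multigraph.

Let $\nu$ be the law of $(j,I)$, where $j$ is a uniform vertex and $I=(I_1,\dots,I_\Delta)$ consists of independent random neighbors of $j$, counted with multiplicity. Each $I_c$ is then uniform. Put $L=\Delta^4$ and $E_t=(2\Delta L+1)^{\Delta-t}$, so that
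$$
E_t-2\Delta L\sum_{s=t+1}^{\Delta}E_s=1. \tag{5}
$$

*Step 1: the network.* For each layer $t\in[\Delta]$ and counter $d\in[L+\Delta]^{t-1}$, create

- pages $(t,d,i,c)$, where $i$ is a vertex and $c\in[\Delta]$ is a *code*;
- items $(t,d,e,j,I)$, where $e\in[L]$ and $(j,I)$ is in the support of $\nu$.

Each weight is a base weight times $M^{\text{exponent}}$. Every page $(1,\emptyset,i,c)$ has an entry with delay $c$, base weight $1/(n\Delta)$ and exponent $-F(\Delta+1-c)$. The arcs are as follows, omitting those of base weight 0.

| Arc | From → to | Length | Base weight | Exponent |
|---|---|---|---|---|
| pass | $(t,d,i,c)\to(t,d,e,j,I)$ | $1$ | $\nu(j,I\mid I_c=i)/L$ | $-2E_tce$ |
| return ($t<\Delta$, each $c'$) | $(t,d,e,j,I)\to(t+1,(d,e+c'),I_{c'},c')$ | $1$ | $1$ | $-E_tc'^2$ |
| exit | $(t,d,i,c)\to(t,d,e,i,I)$ | $k-c-2(t-1)$ | $\nu(I\mid j=i)/L$ | $F(\Delta+1-c)+\sum_{s<t}E_s(2cd_s-c^2)$ |

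The positive integer $F$ exceeds the largest possible sum, along any path, of the terms not involving $F$. For fixed $k$ the network has size $O(n)$. It has no switches.

Call a path from an entry *regular* if all its pages have the same code, and its last arc is its only exit arc. We claim that every other path to an item has length above $k$ or total exponent at most $-1$.

Let $c$ be the entry code. A path without an exit arc has negative exponent by the choice of $F$. A path with two exit arcs is too long, since each has length above $k/2$. Suppose there is exactly one, leaving a page with code $c^*$. If $c^*>c$, the exponent is again negative. If $c^*\le c$, the length is at most $k$ only when $c^*=c$ and the exit arc is last, in which case the length is exactly $k$.

For such a path, let $c_1=c,c_2,\dots,c_t=c$ be its codes, and let $e_s$ be the value of $e$ in layer $s$. Then $d_s=e_s+c_{s+1}$, and the total exponent is
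$$
\sum_{s<t}E_s\big(2(c-c_s)e_s-(c_{s+1}-c)^2\big).
$$
This is 0 for a regular path. Otherwise, the first $s$ with $c_{s+1}\ne c$ contributes at most $-E_s$. Earlier terms vanish, and each later term $s'$ is at most $2\Delta LE_{s'}$. By (5) the total is at most $-1$, which proves the claim.

The total base weight of all paths is bounded in terms of $k$. For large $M$, therefore, $\mathrm{val}(S)/(\Delta G(k))$ is uniformly as close as we wish to $\Psi(S)$, defined as the total base weight of regular routes divided by $\Delta$. We show that
$$
\frac{\alpha}{n}\le\max_S\Psi(S)\le(16\ln\Delta+11)\frac{\alpha}{n}. \tag{6}
$$
Together with (F3) and Lemma 2, this proves the theorem.

For the lower bound, offer all items whose vertex $j$ lies in a maximum independent set. A regular path that starts at a vertex $i$ of this set passes only through items of neighbors of $i$. It is never blocked, and its exit item is offered.

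*Step 2: removing the counters.* Fix $S$, and put $\Lambda=2\ln\Delta$. For a full counter $d$, let $x_t(j,I)$ be the fraction of $e\in[L]$ with $(t,d_{<t},e,j,I)\in S$. Define
$$
y_t(i)=\mathbb E_\nu[x_t\mid j=i],\qquad b_t(i,c)=\mathbb E_\nu[x_t\mid I_c=i].
$$
Draw $i,c,e_1,e_2,\dots$ uniformly, and set $d_s=e_s+c$. Let $B_s$ be the probability that $(s,d_{<s},e_s,j,I)\in S$ when $(j,I)\sim\nu(\cdot\mid I_c=i)$. Then
$$
\Psi(S)=\mathbb E\Big[\frac1\Delta\sum_ty_t(i)\prod_{s<t}(1-B_s)\Big],\qquad \mathbb E[B_s\mid i,c,e_{<s}]=b_s(i,c).
$$
Since $(1-b)\exp(b)\le1$, the product $\prod_{s<t}(1-B_s)\exp(b_s)$ has expectation at most 1. The terms with $\sum_{s<t}b_s>\Lambda$ thus contribute at most $\exp(-\Lambda)=\Delta^{-2}$.

Let $\tau(i,c)$ be the largest $t\le\Delta$ with $\sum_{s<t}b_s(i,c)\le\Lambda$. Set
$$
z(i,c)=\frac1\Delta\sum_{t\le\tau(i,c)}y_t(i)\in[0,1],\qquad \zeta(d)=\mathbb E_{i,c}\,z(i,c),
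$$
where the last expectation holds $d$ fixed. For each $c$, the law of $d$ is within total variation distance $\Delta^2/L=\Delta^{-2}$ of the uniform law on $[L]^{\Delta-1}$. Hence
$$
\Psi(S)\le2\Delta^{-2}+\max_d\zeta(d). \tag{7}
$$

*Step 3: removing the codes.* Fix $d$ and write $\zeta=\zeta(d)$. Define
$$
Z_t(I)=\sum_cz(I_c,c)\mathbf 1[t\le\tau(I_c,c)],\qquad \mu_t(j)=\mathbb E_\nu[Z_t\mid j],\qquad a_t(j)=\Pr_c[t\le\tau(j,c)].
$$
By the definitions of $z$ and $\tau$,
$$
\frac1\Delta\sum_t\mathbb E_\nu[x_ta_t]=\zeta,\qquad
\frac1\Delta\sum_t\mathbb E_\nu[x_tZ_t]=\mathbb E_{i,c}\Big[z(i,c)\sum_{t\le\tau(i,c)}b_t(i,c)\Big]\le(\Lambda+1)\zeta .
$$
Given $j$, the variable $Z_t$ is a sum of independent variables in $[0,1]$. Since $\exp(-w)\le1-w/2$ on $[0,1]$, we have $\mathbb E[\exp(-Z_t)\mid j]\le\exp(-\mu_t/2)$. Using $w^+\le\exp(w)$, we obtain $\mathbb E(\mu_t/2-\Lambda-Z_t)^+\le\Delta^{-2}$.

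Now average the pointwise inequality
$$
x_ta_t\mu_t/2\le\Lambda x_ta_t+x_tZ_t+(\mu_t/2-\Lambda-Z_t)^+ .
$$
This gives
$$
Q:=\frac1\Delta\sum_t\mathbb E_j[y_ta_t\mu_t]\le(4\Lambda+2)\zeta+2\Delta^{-2}. \tag{8}
$$

To bound $Q$ from below, let $(j,i)$ be a uniform directed edge, and let $c,c'$ be independent uniform codes. Then
$$
Q=\mathbb E\Big[z(i,c')\sum_{t\le\min(\tau(j,c),\tau(i,c'))}y_t(j)\Big]
\ge\Delta\,\mathbb E\big[z(i,c')z(j,c)\mathbf 1[\tau(j,c)\le\tau(i,c')]\big].
$$
The pairs $(j,c)$ and $(i,c')$ are exchangeable, so the indicator costs at most a factor of 2. Write $\bar z(i)=\mathbb E_cz(i,c)$, and let $A$ be the adjacency matrix. By (F5),
$$
Q\ge\frac{\bar z^\top A\bar z}{2n}\ge\frac12\Big(\frac{n\zeta^2}{\alpha}-\zeta\Big).
$$
With (8), this yields $n\zeta^2/\alpha\le(8\Lambda+5)\zeta+4\Delta^{-2}$. So either $\zeta\le\Delta^{-2}$ or $\zeta\le(8\Lambda+9)\alpha/n$. Since $\Delta^{-2}\le\alpha/n$, (7) gives (6). □

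### Tails without cliffs

Call a positive $G$ *heavy* if, for some $q\in(0,1]$ and $C\ge1$, the function $H(t)=G(t)/q^t$ satisfies:

1. $H(t')\le CH(t)$ whenever $t\le t'$;
2. $H(t)\to0$;
3. for each $L$ there is a $t$ with $H(t+L)\ge H(t)/2$.

**Lemma 4.** *Let $G$ be positive, and not $\Theta(q^t)$ for any $q$. Then either $G$ has a $(D,M)$-cliff for all $D\ge1$ and $M>1$, or $G$ is heavy.*

**Proof.** Suppose there is no $(D,M)$-cliff, and put $f(u)=\ln G(u+D)/u$. The failure of (3) at $a=0$ says that each $u$ has a multiple $u'\ge2u$ with $f(u')>f(u)-(\ln M)/u$. Iterating gives
$$
\beta:=\limsup_t\frac{\ln G(t)}t\ge f(u)-\frac{2\ln M}u .
$$
So $\beta$ is finite. With $q=\exp(\beta)$ we get $G(u+D)\le M^2q^u$, and hence $H$ is bounded.

Suppose property 1 fails for every $C$. Then there are $a<b$ with
$$
H(b)\ge2M^2q^{-D}H(a)\qquad\text{and}\qquad H(b)\ge\tfrac12\sup_{t>a}H(t).
$$
Since $G$ is nonincreasing, $H(b)\le q^{-(b-a)}H(a)$, so $u=b-a-D\ge1$. Now $W\le q^{-u}/(2M)$ and $G(b+ju)\le2q^{ju}G(b)$. These imply (3), a contradiction.

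Since $H$ is bounded and $G\ne\Theta(q^t)$, we have $\inf H=0$. Property 1 then gives property 2. If property 3 failed, then $\limsup_t\ln H(t)/t<0$, contrary to the definition of $q$. □

**Lemma 5.** *If $G$ is heavy, then both problems are NP-hard to approximate within any constant factor.*

**Proof.** Take a graph of maximum degree $\Delta$. Color it with $m=\Delta^2+1$ colors so that vertices at distance at most 2 have different colors. Fix a large $M$. Set $L_1=1$, and choose $A_1,L_2,A_2,\dots$ in turn so that
$$
H(A_c+mL_c)\ge H(A_c)/2,\qquad L_{c+1}>L_c,\qquad CH(L_{c+1})\le M^{-m^2-1}H(A_c).
$$

The items are the vertices. For a vertex $i$ of color $c$, let $P_i$ list its neighbors of smaller color in increasing order of color, followed by $i$. Join consecutive vertices of $P_i$, of colors $p<p'$, by an arc of *class* $c$. This arc has length $L_c$ and weight $M^{c(p'-p)}q^{-L_c}$. If the first vertex of $P_i$ has color $p$, give it an entry with delay $A_c$ and weight $M^{cp-c^2}/G(A_c)$.

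A route of length $\ell$ from this entry has value $M^EH(\ell)/H(A_c)$, for an integer $E\le m^2$. If it uses a class above $c$, then $\ell\ge L_{c+1}$ and its value is at most $1/M$.

Otherwise $A_c\le\ell\le A_c+mL_c$, so $H(\ell)/H(A_c)\in[1/(2C),C]$. The route ends at a color at most $c$. Therefore $E\le0$, with equality exactly when it uses only class $c$ and ends at color $c$. At most one arc of class $c$ leaves any vertex, so equality identifies $P_i$.

Thus every route other than the $P_i$ has value at most $C/M$, and there are at most $n(\Delta+1)^m$ of them. For a large constant $M$, they total at most $\alpha$.

The path $P_i$ is a route exactly when $i\in S$ and no neighbor of smaller color is in $S$. The vertices with this property form an independent set, and every independent set arises in this way. Hence $\alpha/(2C)\le\mathrm{val}^*\le(C+1)\alpha$. Since $C$ does not depend on $\Delta$, (F2) and Lemma 2 complete the proof. □

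**Proof of Theorem 5.** Bounded patience is covered by Theorem 4(a). If $c_1q^t\le G(t)\le c_2q^t$, then by (1) an optimal solution for patience $q^t$ has ratio at least $c_1/c_2$. Theorems 1 and 2 compute such a solution.

For any other $G$, Lemmas 4 and 5 allow us to assume that all cliffs exist. Take a graph of maximum degree $\Delta$ with at least one edge. The pass test draws a uniform edge and lists the point masses at its two ends. The exit test lists only the uniform distribution on vertices. Thus $h(X)$ is the fraction of edges inside $X$, and $g(X)=|X|/n$.

Deleting one end of each edge inside $X$ leaves an independent set, so $g\le\alpha/n+\Delta h$. With $T=\Delta(\Delta+1)$, (4) gives
$$
T\alpha/n\le\Phi\le T\alpha/n+\Delta\le2T\alpha/n .
$$
Now apply Lemmas 2 and 3 and (F2). □

**Proof of Theorem 6.** In case (a), $H(t+1)/H(t)=\rho_t/q$ is at most 1 and tends to 1. Also $H\to0$, because $G\ne\Theta(q^t)$. So $G$ is heavy, and Lemma 5 applies.

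In case (b), $\ln G$ is concave and $s(t)=-\ln\rho_t$ is nondecreasing. Fix $k$, and put
$$
\delta(\ell)=2\ln G(k\ell)-\ln G((k-1)\ell)-\ln G((k+1)\ell)=\sum_{i=0}^{\ell-1}\big(s(k\ell+i)-s((k-1)\ell+i)\big).
$$
We claim that $\delta$ is unbounded. Suppose instead that $\delta\le B$. Taking $\ell=2h$ and keeping the terms $i\ge h$ gives $s((2k+1)h)-s(2kh)\le B/h$. Sum this along the geometrically growing sequence $h\mapsto\lfloor(1+1/(2k))h\rfloor$, starting from any $h\ge4k$. It follows that $s(\infty)$ is finite and $s(\infty)-s(t)=O(1/t)$. Then $G(t)\le t^{O(1)}q^t$ for $t\ge2$, contrary to the hypothesis.

Take the network from the proof of Theorem 4(c). Fix $M$ large enough that irregular paths of length $k$ have negligible total weight. Multiply all lengths and delays by $\ell$. Multiply each weight by $\omega$ to the power of its original length or delay, where
$$
\omega=\big(G((k-1)\ell)/G((k+1)\ell)\big)^{1/2}.
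$$
A path of original length $j$ now carries the factor $\omega^jG(j\ell)$ in place of $G(j)$. By concavity, for $j\ne k$ this factor is at most $\exp(-\delta(\ell)/2)\,\omega^kG(k\ell)$.

Choose $\ell$ so that all paths of original length other than $k$ are negligible. Then $\mathrm{val}(S)/(\Delta\omega^kG(k\ell))$ is uniformly close to $\Psi(S)$. By (6), a constant-factor approximation would estimate $\alpha$ within a factor $O(\log\Delta)$. For large $k$, this is NP-hard by (F2). □
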